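# Backward Inertia in Place of Tseng's Correction: Exact Criteria for Bregman Splitting in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine when an inertial step that points backwards can replace the correction step of Tseng's method. The setting is a reflexive Banach space with a strongly convex Bregman function $g$ and a monotone Lipschitz operator. The inertial coefficients $1>\theta_1\ge\theta_2\ge\dots\ge0$ are fixed and decay at least geometrically, and the step size is constant and small. We require convergence for all such data, in a sense that gives weak convergence when $\nabla g$ is weakly sequentially continuous.

For equations, the criterion is a single inequality. If the operator is evaluated at the inertial point, the inertia must reach at least seven iterates back, and exactly one choice of depth seven works. For variational inequalities, no coefficients work with this evaluation rule. If the operator is evaluated at the current iterate instead, we give a necessary and sufficient condition for variational inequalities. It forces $\sum 2^j\theta_j=\infty$, so no finite depth suffices. In particular, the Bregman golden ratio algorithm converges for all data, with small steps, exactly when its parameter is at most $2$.

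**MSC:** 47H05, 47J25, 49J40, 65K15

**Keywords:** Inertia; Monotone inclusion problem; Bregman distance; Golden ratio algorithm

## 1. Introduction

Let $\mathcal E$ be a real reflexive Banach space. We consider the problem of finding $p\in\mathcal E$ such that
$$0\in(A+B)p,\tag{1.1}$$
where $A:\mathcal E\to\mathcal E^*$ is monotone and $L$-Lipschitz and $B:\mathcal E\to2^{\mathcal E^*}$ is maximal monotone. We call (1.1) an *equation* if $B=0$. We call it a *variational inequality* if $B=\partial h$ for a proper, convex, lower semicontinuous function $h$.

The forward-backward method [11] can diverge when $A$ is not inverse strongly monotone. Tseng [21] repaired this with a correction step, which costs a second evaluation of $A$. His method was extended to Banach spaces by Shehu [15] and Sunthrayuth *et al.* [18]. Abass and Adamu [1] recently gave a parallel inertial version. For one inclusion, and without its fixed point and anchoring steps, their iteration reads
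$$\begin{cases}z^k=\nabla g^*\big(\nabla g(x^k)+\theta^k(\nabla g(x^{k-1})-\nabla g(x^k))\big),\\ w^k=J^B_{\lambda^k}\nabla g^*\big(\nabla g(z^k)-\lambda^kAz^k\big),\\ x^{k+1}=\nabla g^*\big(\nabla g(w^k)-\lambda^k(Aw^k-Az^k)\big),\end{cases}\tag{1.2}$$
where $g$ is $\sigma$-strongly convex and $\theta^k\in[0,1)$.

**Remark 1.1.** *The inertial step in (1.2) has the opposite sign to the usual one: it moves towards the previous iterate, in the dual space. In [1] it is treated as a perturbation, with $\theta^k\|x^k-x^{k-1}\|\le k^{-2}$. However, averaging with past iterates damps rotation, which is also the purpose of the correction step.*

This suggests the following question. *If the backward inertia in (1.2) is kept constant and allowed to reach further into the past, can the last line of (1.2) be deleted?*

In Euclidean spaces, backward steps are known to have a stabilizing effect, through negative momentum [5, 16] or periodic averaging [14]. The closest earlier work concerns Malitsky's golden ratio algorithm [12], whose Bregman form with parameter $\phi>1$ is
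$$\nabla g(z^k)=\frac{(\phi-1)\nabla g(x^k)+\nabla g(z^{k-1})}{\phi},\qquad x^{k+1}=J^{\partial h}_\lambda\nabla g^*\big(\nabla g(z^k)-\lambda Ax^k\big).\tag{1.3}$$
For $g=\frac12\|\cdot\|^2$, Alacaoglu *et al.* [2] reached $\phi=2$, and Soe *et al.* [17] found that the sharp range ends at $\phi=3$. For general $g$ in finite dimensions, Tam and Uteda [19] proved convergence when $\phi$ is the golden ratio and $\lambda L\le\phi\sigma/2$. They allow $g$ to have a restricted domain, which we do not. We know of no earlier necessary and sufficient condition in the Bregman setting.

We answer the question for all nonincreasing, geometrically decaying coefficients and small constant step sizes. The notion of convergence is given in Definition 3.3. Our contributions are as follows.

(i) For equations, convergence for every $g$ holds exactly when an explicit index $I$ of the coefficients satisfies $I\ge1$. For functions $g$ with symmetry coefficient at least $\alpha>0$, the threshold is $1/(1+\alpha)$, with the case of equality left open (Theorem 3.6).

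(ii) When $A$ is evaluated at $z^k$, as in (1.2), the least depth that works for all equations is seven (Corollary 3.11). For variational inequalities no coefficients work, even with a linear constraint and an almost quadratic $g$ (Theorem 3.7).

(iii) When $A$ is evaluated at $x^k$, we characterize the coefficients that work for all variational inequalities (Theorem 3.9). They must satisfy $\sum2^j\theta_j=\infty$, and $\theta_j=2^{-j}$ works.

(iv) The sharp range of (1.3) over all $g$ is $1<\phi\le2$. In this range $\lambda L<(\frac32-\frac1\phi)\sigma$ suffices (Corollary 3.13). At the golden ratio this is about $0.882\sigma$, against $0.809\sigma$ in [19].

Several of our tools are borrowed. The series in condition (M) below is a Zames–Falb multiplier [22], a device brought to optimization in [10]. Duality between such multipliers and unstable examples is known for Lur'e systems [9]. Cycles on roots of unity were used against the heavy-ball method in [6]. The cross term in our energy follows [13].

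## 2. Preliminaries

A *kernel* is a Fréchet differentiable function $g:\mathcal E\to\mathbb R$ whose gradient is uniformly continuous on bounded sets and which satisfies, for some $\sigma>0$,
$$D_g(x,y):=g(x)-g(y)-\langle\nabla g(y),x-y\rangle\ge\frac\sigma2\|x-y\|^2.\tag{2.1}$$
Then $\nabla g$ is a bijection, it is bounded on bounded sets, and its inverse $\nabla g^*$ is $1/\sigma$-Lipschitz. The resolvent $J^B_\lambda=(\nabla g+\lambda B)^{-1}\nabla g$ is single-valued and everywhere defined. We use the three point identity
$$\langle\nabla g(x)-\nabla g(y),x-p\rangle=D_g(p,x)-D_g(p,y)+D_g(x,y).\tag{2.2}$$
The operator $A+B$ is maximal monotone [3], so its graph is sequentially closed in the weak-strong topology.

**Definition 2.1.** (cf. [4]) *Let $\alpha\in[0,1]$. A kernel is $\alpha$-symmetric if $D_g(x,y)\ge\alpha D_g(y,x)$ for all $x,y$.*

Every kernel is $0$-symmetric, and $\frac12\|\cdot\|^2$ on a Hilbert space is $1$-symmetric.

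**Lemma 2.2.** *Let $\alpha\in(0,1]$. An $\alpha$-strongly convex function $g$ with $1/\alpha$-Lipschitz gradient on a Euclidean space is $\alpha$-symmetric.*

*Proof.* For $x\ne y$ put $\psi(r)=g(y+r(x-y))/\|x-y\|^2$. Then $\alpha\le\psi''\le1/\alpha$ almost everywhere. Splitting the integral at $r=1/(1+\alpha)$ gives
$$\frac{D_g(x,y)-\alpha D_g(y,x)}{\|x-y\|^2}=\int_0^1(1-r-\alpha r)\psi''(r)\,dr\ge\frac{\alpha}{2(1+\alpha)}-\frac1\alpha\cdot\frac{\alpha^2}{2(1+\alpha)}=0.\qquad\square$$

**Lemma 2.3.** [20, Theorem 4] *Let $0\le\mu<\ell<\infty$. Let $x_j,\xi_j$ be finitely many vectors in a Euclidean space. There is a $\mu$-strongly convex function with $\ell$-Lipschitz gradient that has value $0$ and gradient $\xi_j$ at each $x_j$ if and only if, for all $j,k$,*
$$\langle\xi_k,x_k-x_j\rangle\ge\frac{\|\xi_j-\xi_k\|^2+\mu\ell\|x_j-x_k\|^2-2\mu\langle\xi_j-\xi_k,x_j-x_k\rangle}{2(\ell-\mu)}.$$

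Let $P(u)=\sum_{j\ge0}P_ju^j$ be a real power series with radius of convergence greater than $1$, and put $\|P\|_1=\sum|P_j|$. If a sequence $(a^k)_{k\in\mathbb Z}$ is bounded for $k\le0$, we write
$$(Pa)^k=\sum_{j\ge0}P_ja^{k-j}.$$
Products of series correspond to composition, and $a^k\to0$ implies $(Pa)^k\to0$. We put $\Delta=1-u$, so that $\Delta a^k=a^k-a^{k-1}$.

In the counterexamples we identify $\mathbb R^2$ with $\mathbb C$ and take $\lambda=1$. There $n$ is a large integer, $\omega=2\pi/n$ and $\zeta=e^{i\omega}$.

## 3. Main Result

**Assumption 3.1.**

(B1) *$\mathcal E$ is reflexive and $g$ is a kernel with constant $\sigma$.*

(B2) *$A$ is monotone and $L$-Lipschitz, and $B$ is maximal monotone.*

(B3) *The set $\Omega=(A+B)^{-1}(0)$ is nonempty.*

**Assumption 3.2.**

(D1) *$1=\theta_0>\theta_1\ge\theta_2\ge\dots\ge0$.*

(D2) *$\theta_j=O(\rho^j)$ for some $\rho<1$.*

The *depth* of the inertia is $\sup\{j:\theta_j>0\}$.

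---

**Algorithm 1** Forward-backward method with backward inertia.

**Initialization:** Choose $\lambda>0$ and a bounded history $(x^k)_{k\le0}$. For depth $d$, only $x^{-d},\dots,x^0$ matter.

**Step 1:** For $k\ge0$, compute
$$z^k=\nabla g^*\Big(\nabla g(x^k)+\sum_{j\ge1}\theta_j\big(\nabla g(x^{k-j})-\nabla g(x^{k-j+1})\big)\Big).$$

**Step 2:** Put $y^k=z^k$ (*variant Z*) or $y^k=x^k$ (*variant X*), and compute
$$x^{k+1}=J^B_\lambda\nabla g^*\big(\nabla g(z^k)-\lambda Ay^k\big).$$

---

Variant Z of depth one is (1.2) with constant parameters and no correction. Variant X with $\theta_j=\phi^{-j}$ is (1.3).

**Definition 3.3.** *The algorithm* converges *if $\{x^k\}$ is bounded, $\|x^{k+1}-x^k\|\to0$, all weak cluster points of $\{x^k\}$ lie in $\Omega$, and $\lim D_g(p,x^k)$ exists for each $p\in\Omega$.*

*A variant with given coefficients is* reliable *for a class of data $(\mathcal E,g,A,B)$ satisfying Assumption 3.1 if there is $\varepsilon>0$ such that it converges for all data in the class and all histories whenever $\lambda L\le\varepsilon\sigma$.*

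**Remark 3.4.** *Convergence in this sense implies weak convergence to a solution if $\nabla g$ is weakly sequentially continuous, in particular in finite dimensions. Indeed, for cluster points $p,q$ the limit of $\langle\nabla g(x^k),p-q\rangle$ exists, so $\langle\nabla g(p)-\nabla g(q),p-q\rangle=0$ and $p=q$. All our counterexamples are nonconstant periodic orbits in finite dimensions.*

Put
$$Q(u)=\sum_{j\ge0}\theta_ju^j,\qquad W(u)=1-(1-u)Q(u)=\sum_{l\ge1}w_lu^l,\qquad s=Q(1),\qquad t=Q'(1).$$
The numbers $w_l=\theta_{l-1}-\theta_l$ are nonnegative and sum to $1$. Moreover $W'(1)=s$ and $W''(1)=2t$. Since $w_1>0$, we have $\operatorname{Re}W(u)<1$ for $|u|\le1$, $u\ne1$. Hence $Q$ has no zero in the closed unit disc.

Let $S=W$ for variant Z and $S=u$ for variant X. With $\xi^k=\nabla g(x^k)$, we have $\nabla g(z^k)=(W\xi)^{k+1}$, and the algorithm becomes
$$0\in(Q\Delta\xi)^{k+1}+\lambda Ay^k+\lambda Bx^{k+1},\qquad\nabla g(y^k)=(S\xi)^{k+1}.\tag{3.1}$$
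We define its *index* by
$$I=1+\frac ts-S'(1)=\begin{cases}1+t/s-s&\text{for variant Z},\\ t/s&\text{for variant X}.\end{cases}$$

Both convergence proofs rest on the next lemma.

**Lemma 3.5.** *Let $p\in\mathcal E$ and $\gamma>0$, and let $P,R$ be series as in Section 2. Let $(y^k)_{k\ge0}\subset\mathcal E$, and let $(a^k)$ be bounded for $k\le0$ with $a^k=\lambda(Ay^k-Ap)$ for $k\ge0$. Suppose that $\Psi_k\ge\gamma D_g(p,y^k)$ and that $\Phi_k=\Psi_k+\langle(Pa)^k,y^k-p\rangle$ satisfies*
$$\Phi_k-\Phi_{k-1}+\gamma D_g(y^k,y^{k-1})\le\langle(R\Delta a)^{k-1},\Delta y^k\rangle+\delta_k\|y^k-p\|,\qquad k\ge1,\tag{3.2}$$
*where $\delta_k\ge0$ and $\sum\delta_k<\infty$. If $2\lambda L\max\{\|P\|_1,\|R\|_1\}<\gamma\sigma$, then $\{y^k\}$ is bounded, $\sum\|\Delta y^k\|^2<\infty$, and $\{\Phi_k\}$ converges.*

*Proof.* Put $r_K=\max_{0\le k\le K}\|y^k-p\|$ and $e_K=(\sum_{k=1}^K\|\Delta y^k\|^2)^{1/2}$. Below, $C$ denotes constants independent of $K$. The contribution of the history decays geometrically. Hence the Lipschitz condition and Young's convolution inequality give
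$$\|(Pa)^K\|\le C+\lambda L\|P\|_1r_K,\qquad\Big(\sum_{k=1}^K\|(R\Delta a)^{k-1}\|^2\Big)^{1/2}\le C+\lambda L\|R\|_1e_K.$$
Summing (3.2) and using (2.1), we obtain
$$\frac{\gamma\sigma}2\big(\|y^K-p\|^2+e_K^2\big)\le C(1+r_K+e_K)+\lambda L\big(\|P\|_1r_K^2+\|R\|_1e_K^2\big).\tag{3.3}$$
The terms in $e_K$ on the right are absorbed by the left, up to a constant. Taking the maximum over indices up to $K$ then gives
$$\frac{\gamma\sigma}2r_K^2\le C(1+r_K)+\lambda L\|P\|_1r_K^2.$$
Thus $\{r_K\}$ is bounded, and so is $\{e_K\}$ by (3.3). The right side of (3.2) is therefore absolutely summable. Since $\{\Phi_k\}$ is bounded below, it converges. $\square$

### 3.1. Equations

**Theorem 3.6.** *Let Assumption 3.2 hold and let $\alpha\in[0,1]$. For equations with $\alpha$-symmetric kernels, either variant is*

(i) *reliable if $I\ge1$ or $I>1/(1+\alpha)$;*

(ii) *not reliable if $I<1/(1+\alpha)$, even for linear $A$ on $\mathbb R^2$.*

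*In particular, it is reliable for all equations if and only if $I\ge1$.*

*Proof.* (i) For all $k\in\mathbb Z$ put $v^k=(S\xi)^{k+1}$ and $a^k=-(Q\Delta\xi)^{k+1}$. By (3.1), $v^k=\nabla g(y^k)$ and $a^k=\lambda Ay^k$ for $k\ge0$. With $T=S/Q$ we have $\Delta v=-Ta$. Define
$$P=\frac{sT-1}{1-u},\qquad R=\frac{P-s(I-1)T/u}{1-u}.\tag{3.4}$$
These functions are analytic near the closed unit disc, because $T(0)=0$, $sT(1)=1$ and $P(1)=-sT'(1)=I-1$. By construction,
$$s\Delta v^k+a^k+(Pa)^k-(Pa)^{k-1}=0,\qquad(Pa)^{k-1}=(R\Delta a)^{k-1}-s(I-1)\Delta v^k.\tag{3.5}$$

Let $p\in\Omega$ and $\Phi_k=sD_g(p,y^k)+\langle(Pa)^k,y^k-p\rangle$. Pair the first identity in (3.5) with $y^k-p$. Since $\langle a^k,y^k-p\rangle\ge0$, identity (2.2) gives
$$\Phi_k-\Phi_{k-1}+sD_g(y^k,y^{k-1})\le\langle(Pa)^{k-1},\Delta y^k\rangle.$$
Insert the second identity and use $\langle\Delta v^k,\Delta y^k\rangle=D_g(y^k,y^{k-1})+D_g(y^{k-1},y^k)$. This yields
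$$\Phi_k-\Phi_{k-1}+sI\,D_g(y^k,y^{k-1})+s(I-1)D_g(y^{k-1},y^k)\le\langle(R\Delta a)^{k-1},\Delta y^k\rangle.$$
Hence (3.2) holds with $\delta_k=0$. We may take $\gamma=s$ if $I\ge1$, and $\gamma=s(I-(1-I)/\alpha)\in(0,s)$ if $1/(1+\alpha)<I<1$.

When $\lambda L/\sigma$ is below the bound in Lemma 3.5, the sequence $\{y^k\}$ is bounded, $\Delta y^k\to0$, and $\{\Phi_k\}$ converges. Then $\Delta v^k\to0$ and $\Delta a^k\to0$, so $a^k\to0$ by (3.5). It follows that the weak cluster points of $\{y^k\}$ lie in $\Omega$ and that $D_g(p,y^k)$ converges.

Finally, $\Delta\xi^{k+1}=-(Q^{-1}a)^k\to0$. The difference $\xi^{k+1}-v^k$ equals $-a^k$ or $\Delta\xi^{k+1}$, according to the variant, so it also tends to zero. The conclusions pass to $\{x^k\}$ by (2.2) and the Lipschitz continuity of $\nabla g^*$.

(ii) We first find $\tau>I-\frac12$ and, for all large $n$, an $\alpha$-symmetric kernel on $\mathbb C$ such that
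$$\nabla g^*(\zeta^k)=e^{-i\tau\omega}\zeta^k,\qquad k\in\mathbb Z,\tag{3.6}$$
with $\sigma$ independent of $n$. If $I<\frac12$, take $\tau=0$ and $g=\frac12|\cdot|^2$.

Otherwise $\alpha<1$, and after increasing $\alpha$ slightly we may assume $\alpha>0$. Choose $\tau$ with
$$I-\frac12<\tau<\frac1{1+\alpha}-\frac12.$$
Apply Lemma 2.3 to the data (3.6), with $\mu=\alpha$ and $\ell=1/\alpha$. For two points separated by an angle $\psi$, divide the required inequality by $1-\cos\psi$. Since $|\cot(\psi/2)|\le\cot(\omega/2)$, it suffices that
$$\cos\tau\omega-\sin\tau\omega\,\cot\frac\omega2\ge\frac{2\alpha(1-\alpha\cos\tau\omega)}{1-\alpha^2}.$$
As $n\to\infty$, the left side tends to $1-2\tau$ and the right side to the smaller number $2\alpha/(1+\alpha)$. So $g^*$ exists for large $n$. Its conjugate $g$ is also $\alpha$-strongly convex with $1/\alpha$-Lipschitz gradient, and is $\alpha$-symmetric by Lemma 2.2.

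Now let $A$ be multiplication by
$$-e^{i\tau\omega}\frac{(1-\bar\zeta)Q(\bar\zeta)}{S(\bar\zeta)}=-is\omega+s\Big(\tau+\frac12-I\Big)\omega^2+O(\omega^3).$$
For large $n$ the real part is positive, so $A$ is monotone, and $L=O(\omega)$. By (3.6), the sequences $\xi^{k+1}=\zeta^k/S(\bar\zeta)$ and $y^k=e^{-i\tau\omega}\zeta^k$ satisfy (3.1). Thus $x^k=\nabla g^*(\xi^k)$ is a nonconstant periodic orbit, while $\lambda L/\sigma\to0$. $\square$

### 3.2. Variational inequalities

A dual average of feasible points need not be feasible. The next proof shows that a small skew operator can use this defect to cancel the damping.

**Theorem 3.7.** *Under Assumption 3.2, variant Z is not reliable for variational inequalities.*

*More precisely, let $\theta_1>0$, $\kappa>1$ and $\varepsilon>0$. Then variant Z has a nonconstant periodic orbit for data on $\mathbb R^6$ such that $\lambda L\le\varepsilon\sigma$, $A$ is skew-symmetric, $B$ is the normal cone of a subspace, and $g$ is smooth with $\kappa^{-1}\mathrm{Id}\preceq\nabla^2g\preceq\kappa\,\mathrm{Id}$.*

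*Proof.* If $\theta_1=0$, then $I=0$ and Theorem 3.6 applies. Otherwise $W$ has at least two positive coefficients, so some root of unity $\eta$ satisfies $|W(\bar\eta)|<1$. Let $n$ be a large multiple of the order of $\eta$.

Fix $r_1\in(0,\frac18)$, with $3r_1<\operatorname{dist}(s,\mathbb Z)$ if $s\notin\mathbb Z$. Put $r_2=(1-|W(\bar\eta)|)/3$ and let $0<b<r_1/2$. In $\mathbb C^3$ define
$$x^k=(\zeta^k,0,0),\qquad\xi^k=(\zeta^k,0,b\omega\eta^k),\qquad\hat\xi^k=(W\xi)^k=\big(W(\bar\zeta)\zeta^k,\,0,\,b\omega W(\bar\eta)\eta^k\big).$$
Let $\chi$ be a smooth function equal to $1$ for $|v|\le1$ and to $0$ for $|v|\ge2$. Set
$$g^*(v)=\frac{|v|^2}2-\sum_{k=1}^n\chi\Big(\frac{v-x^k}{r_1\omega}\Big)\big\langle v,(0,0,b\omega\eta^k)\big\rangle+\sum_{k=1}^n\chi\Big(\frac{v-\hat\xi^k}{r_2b\omega}\Big)\big\langle v,(0,b^2\omega\zeta^k,0)\big\rangle.$$
For large $n$, the terms within each sum have disjoint supports. Each linear factor vanishes at the centre of its cutoff. Hence $\|\nabla^2g^*-\mathrm{Id}\|\le Cb$, with $C$ independent of $b$ and $n$. Fix $b$ so small that $g^*$, and therefore its conjugate $g$, satisfies the stated Hessian bounds.

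We have $|\xi^k-x^k|<r_1\omega$ and $|\xi^k-\hat\xi^j|\ge3r_2b\omega$ for all $j$. Thus $\nabla g^*(\xi^k)=x^k$.

Next, $W(\bar\zeta)=e^{-is\omega}+O(\omega^2)$. So for large $n$, the point $\hat\xi^k$ is at distance less than $r_1\omega$ from $x^{k-s}$ if $s\in\mathbb Z$, and at distance more than $2r_1\omega$ from every $x^j$ otherwise. In both cases the first sum affects only the third coordinate of $\nabla g^*(\hat\xi^k)$. The first two coordinates of $z^{k-1}=\nabla g^*(\hat\xi^k)$ are therefore $W(\bar\zeta)\zeta^k$ and $b^2\omega\zeta^k$.

Let $B$ be the normal cone of $\mathbb C\times\{0\}\times\{0\}$, and put
$$A(z_1,z_2,z_3)=(-is\omega z_1-\beta z_2,\ \bar\beta z_1,\ 0),\qquad\beta=\frac{1-(1+is\omega)W(\bar\zeta)}{b^2\omega}=O(\omega).$$
Then $A$ is skew-symmetric, $L=O(\omega)$ and $0\in\Omega$. The first coordinate of $\hat\xi^k-Az^{k-1}-\xi^k$ is zero, so this vector lies in $Bx^k$. Hence $\{x^k\}$ is an orbit. $\square$

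For variant X, the answer is given by the following condition.

**(M)** *There are numbers $m_j\ge0$, $j\ge1$, with $1\le\sum jm_j<\infty$, such that the Taylor coefficients of $QM$ are nonincreasing, where*
$$M(u)=1+\sum_{j\ge1}m_j(1-u^j).$$

To treat the case where (M) fails, put
$$(\mathcal Lf)_j=\sum_{l\ge1}w_lf_{j+l}-f_j,\qquad q_j=\frac{j(j-1)}{2s}+\frac{s-t}{s^2}\,j,\qquad j\in\mathbb Z.$$
The identities $W'(1)=s$ and $W''(1)=2t$ give $(\mathcal Lq)_j=j+1$.

**Lemma 3.8.** *If (M) fails, there are $\delta>0$ and a bounded sequence $(f_j)_{j\in\mathbb Z}$ such that $f_0=0$, $(\mathcal Lf)_0\le-\delta$, and*
$$q_j+f_j>0,\qquad(\mathcal Lf)_j-(\mathcal Lf)_0\ge\delta\qquad\text{for all }j\ne0.$$

*Proof.* Let $\mathbf c$ be the Banach space of convergent sequences. For $f$ finitely supported in $\{1,2,\dots\}$, define
$$F(f)=\Big(\big((q_j+f_j)/j^2\big)_{j\ge1},\ \big((\mathcal Lf)_j-(\mathcal Lf)_0\big)_{j\ge1}\Big)\in\mathbf c\times\mathbf c.$$
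The two components have limits $1/(2s)$ and $-(\mathcal Lf)_0$. We claim that, for some $f$, both components have positive infimum.

Suppose not. The pairs with positive infimum form an open convex cone, which we can separate from the range of the affine map $F$. This gives nonnegative numbers $\nu_j,\nu_\infty,m_j,\mu$, not all zero, with $\sum j^2\nu_j<\infty$ and $\sum m_j<\infty$, such that for all $f$
$$\sum_{j\ge1}\nu_j(q_j+f_j)+\frac{\nu_\infty}{2s}+\sum_{j\ge1}m_j\big((\mathcal Lf)_j-(\mathcal Lf)_0\big)-\mu(\mathcal Lf)_0\le0.\tag{3.7}$$
The coefficient of each $f_j$ must vanish. In terms of $\nu(u)=\sum\nu_ju^j$ and $m(u)=\sum m_ju^j$, this says that
$$\nu=(1-W)m+(m(1)+\mu)W.$$
Equivalently,
$$Q(u)\big(\mu+m(1)-m(u)\big)=\frac{\nu(1)-\nu(u)}{1-u}=\sum_{j\ge0}\Big(\sum_{l>j}\nu_l\Big)u^j.\tag{3.8}$$
Letting $u\uparrow1$ in (3.8) and in its derivative gives
$$\sum l\nu_l=s\mu,\qquad\sum\frac{l(l-1)}2\nu_l=t\mu-s\sum jm_j.$$
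Hence $\sum jm_j<\infty$ and $\sum\nu_jq_j=\mu-\sum jm_j$. Taking $f=0$ in (3.7), we get $\sum jm_j\ge\mu+\nu_\infty/(2s)$.

If $\mu=0$, then $\nu=0$, so $m=0$ by (3.8), and then $\nu_\infty=0$. This is excluded. If $\mu>0$, then (3.8) shows that the numbers $m_j/\mu$ satisfy (M). This contradiction proves the claim.

Choose $f$ as in the claim, and let $2\delta>0$ be the infimum of the second component. Its limit gives $(\mathcal Lf)_0\le-2\delta$. Redefine $f$ on the negative integers recursively by
$$f_{-1}=\sum_lw_lf_{l-1}+\delta,\qquad f_j=\sum_lw_lf_{j+l}\quad(j\le-2).$$
Then $f$ is bounded and $(\mathcal Lf)_j\ge-\delta$ for $j<0$. Moreover $(\mathcal L(q+f))_j<0$ for every $j<0$, so $q_j+f_j>0$ by downward induction. $\square$

**Theorem 3.9.** *Under Assumption 3.2, variant X is reliable for variational inequalities if and only if (M) holds. If (M) fails, it is unreliable already for skew-symmetric $A$ of rank two and $B$ the normal cone of a simplex.*

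*Proof. Sufficiency.* Dividing the $m_j$ by $\sum jm_j$ replaces $QM$ by a convex combination of $QM$ and $Q$. So we may assume $\sum jm_j=1$.

Write $QM=\sum c_ju^j$ and $\nu_l=c_{l-1}-c_l\ge0$. The $c_j$ are summable and nonincreasing, hence nonnegative. From $c_j=(1+\sum_l m_l)\theta_j-\sum_{l=1}^jm_l\theta_{j-l}$ we obtain
$$c_j+m_j\le2\theta_j\quad(j\ge1),\qquad c_0\ge\nu_1\ge1-\theta_1>0.\tag{3.9}$$
In particular, $m_j$ decays geometrically. Since $uM-1$ has a double zero at $1$, the functions
$$P=\frac{uM-1}{1-u},\qquad R=\frac P{1-u}$$
are analytic near the closed unit disc.

Fix $p\in\Omega$ and put $H(x)=\lambda\big(h(x)-h(p)+\langle Ap,x-p\rangle\big)\ge0$. For $k\in\mathbb Z$ let
$$V_k=D_g(p,x^k),\qquad a^k=\lambda(Ax^k-Ap),\qquad b^k=-(Q\Delta\xi)^k-a^{k-1}.$$
By (3.1), $b^k\in\partial H(x^k)$ for $k\ge1$. For these $k$ put
$$G_k=\langle b^k,x^k-p\rangle-H(x^k)=\sup_x\{\langle b^k,x-p\rangle-H(x)\}\ge0,$$
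and put $G_k=0$ for $k\le0$.

Let $k\ge1$. We have $\langle b^k,x^k-p\rangle\ge G_k$, and $\langle b^k-b^{k-j},x^k-p\rangle\ge G_k-G_{k-j}$ for $1\le j<k$. The vectors $b^{k-j}$ with $j\ge k$ are bounded in norm by a constant $C$. Therefore
$$\langle(Mb)^k,x^k-p\rangle\ge\sum_jm_j(G_k-G_{k-j})-\delta_k\|x^k-p\|,\qquad\delta_k=C\sum_{j\ge k}m_j.\tag{3.10}$$

Applying $M$ to the definition of $b^k$ gives
$$\sum_l\nu_l(\xi^k-\xi^{k-l})+a^k+(Pa)^k-(Pa)^{k-1}+(Mb)^k=0.$$
Pair this with $x^k-p$, and use (2.2), (3.10) and $\langle a^k,x^k-p\rangle\ge0$. After discarding the terms $\nu_lD_g(x^k,x^{k-l})$ with $l\ge2$, we obtain (3.2) with $y^k=x^k$, $\gamma=\nu_1$ and
$$\Psi_k=\sum_{j\ge0}c_jV_{k-j}+\sum_{j\ge0}\Big(\sum_{l>j}m_l\Big)G_{k-j}\ge c_0V_k.$$

For small $\lambda L/\sigma$, Lemma 3.5 shows that $\{x^k\}$ is bounded, $\Delta x^k\to0$, and $\{\Phi_k\}$ converges. Then $(Q\Delta\xi)^k\to0$ and $\Delta a^k\to0$, so $a^k+b^k\to0$. Since $a^k+b^k\in\lambda(A+\partial h)x^k$, all weak cluster points lie in $\Omega$.

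Moreover, $0\le G_k\le\langle a^k+b^k,x^k-p\rangle\to0$. We also have $V_k-V_{k-1}\to0$ and $(Pa)^k=(R\Delta a)^k\to0$. Thus $\Phi_k=sV_k+o(1)$, and $\{V_k\}$ converges.

*Necessity.* Suppose that (M) fails, and take $f$ and $\delta$ from Lemma 3.8. We first make $q+f$ periodic, and then realize its values as Bregman distances along an orbit.

Let $n$ be even. Let $\chi_j$ and $\tilde f_j$ be the $n$-periodic sequences with $\chi_j=1-2|j|/n$ and $\tilde f_j=\chi_jf_j$ for $|j|\le n/2$. For such $j$ and all $l\ge1$,
$$|\tilde f_{j+l}-\chi_jf_{j+l}|\le4l\|f\|_\infty/n.$$
Indeed, if $j+l\le n/2$ we use $|\chi_{j+l}-\chi_j|\le2l/n$, and otherwise both $\chi_j$ and $\chi_{j+l}$ are at most $2l/n$. Hence $(\mathcal L\tilde f)_j=\chi_j(\mathcal Lf)_j+O(1/n)$, uniformly for $|j|\le n/2$. By Lemma 3.8, $\chi_j(\mathcal Lf)_j-(\mathcal Lf)_0\ge\delta$ for $j\ne0$. So for large $n$,
$$(\mathcal L\tilde f)_j\ge(\mathcal L\tilde f)_0\qquad\text{for all }j.\tag{3.11}$$

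Next put $\tilde q_j=\operatorname{Im}\big(K_n(\zeta^j-1)\big)$, where
$$K_n=\frac{\zeta}{\omega(W(\zeta)-1)}=-\frac i{s\omega^2}+\frac{s-2t}{2s^2\omega}+O(1).$$
Then $(\mathcal L\tilde q)_j=\sin((j+1)\omega)/\omega$. The expansion shows that $\tilde q_j\to q_j$ for each fixed $j$. It also gives $\tilde q_j\ge C_1j^2-C_2|j|$ for $|j|\le n/2$, with $C_1,C_2>0$ independent of $n$. Since $f$ is bounded and $q_j+f_j>0$ for $j\ne0$, the periodic sequence $d=\tilde q+\tilde f$ satisfies
$$d_0=0,\qquad d_j\ge C_3j^2\quad(|j|\le n/2)\tag{3.12}$$
for all large $n$, with $C_3>0$ independent of $n$.

Let $\mathcal E=\mathbb R^n$, with standard basis $(\mathbf e_k)$ indexed modulo $n$. Put $\Pi x=\sum_jx_j\zeta^j$, and use the Euclidean norm
$$\|x\|^2=|\Pi x|^2+\omega^2\sum_jx_j^2.$$
Set $x^k=\mathbf e_k$, and define $\xi^k\in\mathcal E^*$ by $\langle\xi^k,\mathbf e_{k+j}\rangle=-d_j$.

We have $\|x^{k+j}-x^k\|^2\le3j^2\omega^2$. With $\sigma=C_3/(2\omega^2)$, (3.12) therefore gives
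$$\langle\xi^k,x^k-x^{k+j}\rangle=d_j>\frac\sigma2\|x^{k+j}-x^k\|^2,\qquad0<|j|\le n/2.$$
By Lemma 2.3, with $\mu=\sigma$ and $\ell$ large, there is a kernel $g$ with constant $\sigma$ and $\nabla g(x^k)=\xi^k$.

Define $A$ by
$$\langle Ax,x'\rangle=-\omega^{-1}\operatorname{Im}\big(\overline{\Pi x}\,\Pi x'\big).$$
It is skew-symmetric of rank two, with Lipschitz constant $L=1/\omega$, so $L/\sigma=O(\omega)$. Let $B$ be the normal cone of the simplex $\operatorname{conv}\{\mathbf e_k\}$. The barycentre of the simplex belongs to $\Omega$. Finally,
$$\big\langle(W\xi)^k-\xi^k-Ax^{k-1},\mathbf e_{k+j}\big\rangle=-(\mathcal Ld)_j+\frac{\sin((j+1)\omega)}\omega=-(\mathcal L\tilde f)_j.$$
By (3.11), this is largest at $j=0$. Hence $(W\xi)^k-\xi^k-Ax^{k-1}\in Bx^k$, which is (3.1). The iterates run through the vertices of the simplex forever. $\square$

**Remark 3.10.** *For general maximal monotone $B$, neither variant is reliable, for an elementary reason. On $\mathbb C$ take $g=\frac12|\cdot|^2$, $A=-i\varepsilon$ and $B=W(\bar\zeta)-1+i\varepsilon S(\bar\zeta)$. Then $\operatorname{Re}B=\varepsilon S'(1)\omega+O(\omega^2)>0$ for large $n$, and $x^k=\zeta^k$ is an orbit.*

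### 3.3. Consequences

Assumption 3.2 remains in force.

**Corollary 3.11.** *If variant Z is reliable for all equations, its depth is at least seven. Exactly one choice of depth seven is reliable, namely*
$$z^k=\nabla g^*\Big(\frac67\nabla g(x^k)+\frac17\nabla g(x^{k-7})\Big).\tag{3.13}$$
*For equations in Hilbert spaces with $g=\frac12\|\cdot\|^2$, the least reliable depth is five.*

*Proof.* Depth zero gives $I=0$. For finite depth $d\ge1$, Chebyshev's sum inequality gives $t\le\frac{d+1}2(s-1)$. Hence
$$I\le\frac{d+1}2+1-\frac{d+1}{2s}-s\le\Big(\sqrt{\frac{d+1}2}-1\Big)^2.$$
Equality holds throughout exactly when $\theta_1=\dots=\theta_d$ and $s^2=(d+1)/2$. The bound is less than $1$ for $d\le6$. For $d=7$ it equals $1$ and is attained only by $\theta_1=\dots=\theta_7=\frac17$, which gives (3.13).

For $d\le4$ the bound is less than $\frac12$, and the counterexample in Theorem 3.6 then uses $g=\frac12|\cdot|^2$. For $d=5$, the choice $\theta_1=\dots=\theta_5=\frac17$ gives $I=\frac{15}{28}>\frac12$. $\square$

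**Corollary 3.12.** *Consider variant X for variational inequalities.*

(i) *If it is reliable, then $\sum2^j\theta_j=\infty$. In particular, no finite depth is reliable.*

(ii) *If $\theta_j>0$ and $\theta_j^2\le\theta_{j-1}\theta_{j+1}$ for all $j\ge1$, then it is reliable if and only if $I\ge1$.*

*Proof.* (i) Take $M$ from (M), with $\sum jm_j=1$. If $Q(2)<\infty$, then (3.9) allows us to evaluate at $u=2$, and $Q(2)M(2)=\sum c_j2^j>0$. But $M(2)=1-\sum m_j(2^j-1)\le0$.

(ii) Necessity follows from Theorem 3.6. For sufficiency, Kaluza's theorem [8] states that under these hypotheses all Taylor coefficients of $1/Q$ after the first are nonpositive. Thus $M=s/Q$ has the form required in (M), with $QM=s$ and $\sum jm_j=-M'(1)=I$. $\square$

**Corollary 3.13.** *Let $\phi>1$. Method (1.3) is reliable for variational inequalities if and only if $\phi\le2$. In that case, under Assumption 3.1, it converges whenever*
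$$\lambda L<\Big(\frac32-\frac1\phi\Big)\sigma.$$
*For equations with $\alpha$-symmetric kernels, it is reliable if $\phi<2+\alpha$ and not reliable if $\phi>2+\alpha$.*

*Proof.* Here $Q=(1-u/\phi)^{-1}$ and $I=1/(\phi-1)$. Theorem 3.6 gives the last assertion and the failure for $\phi>2$.

For $\phi\le2$, condition (M) holds with $M=2-u$. In the proof of Theorem 3.9 we then have $c_0=2$, $\nu_1=3-2/\phi$, $P=-\Delta$, $R=-1$, and $\delta_k=0$ for $k\ge2$. Put $\tilde\Phi_k=\Phi_k+\frac{\lambda L}2\|\Delta x^k\|^2$. By (2.1) and (3.2), for $k\ge2$,
$$\tilde\Phi_k\ge\Big(\sigma-\frac{\lambda L}2\Big)\|x^k-p\|^2,\qquad\tilde\Phi_k+\Big(\frac{\nu_1\sigma}2-\lambda L\Big)\|\Delta x^k\|^2\le\tilde\Phi_{k-1}.$$
So the conclusions of Lemma 3.5 hold for $\lambda L<\nu_1\sigma/2$, and the rest of that proof applies unchanged. $\square$

At $\alpha=1$, the threshold $2+\alpha$ agrees with the Hilbert space value $3$ of [17].

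## 4. Illustrations

**Example 4.1.** We compute an explicit step size for (3.13). Here $s=\gamma=2$, $I=1$ and $W=\frac67u+\frac17u^8$. From (3.4),
$$-7QP=7-4u-3u^2-2u^3-u^4+u^6+2u^7,$$
$$-7QR=7+3u-2u^3-3u^4-3u^5-2u^6.$$
Both polynomials have norm $20$. Also $\|(1-u/7)Q-1\|_1=37/49$, so the Neumann series gives $\|1/Q\|_1\le14/3$. Hence $\|P\|_1,\|R\|_1\le40/3$.

By Lemma 3.5, the iteration $x^{k+1}=\nabla g^*(\nabla g(z^k)-\lambda Az^k)$, with $z^k$ from (3.13), converges for every equation satisfying Assumption 3.1 whenever $\lambda L<3\sigma/40$. This constant has not been optimized.

**Example 4.2.** Truncate the golden ratio algorithm by taking variant X with $\theta_j=\big(\frac{\sqrt5-1}2\big)^j$ for $j\le d$ and $\theta_j=0$ for $j>d$. The condition $I\ge1$ reads $\sum_{j\ge2}(j-1)\theta_j\ge1$. This sum is about $0.85$ for $d=3$ and $1.29$ for $d=4$.

The truncated method is therefore reliable for equations exactly when $d\ge4$. By Corollary 3.12 it is not reliable for variational inequalities for any $d$, although the untruncated method is.

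## 5. Conclusion

For fixed, nonincreasing, geometrically decaying coefficients and small constant steps, we have determined when backward inertia can replace Tseng's correction for all strongly convex kernels. For equations the criterion is $I\ge1$. For variational inequalities, evaluation at the inertial point never works, and evaluation at the current iterate works exactly under condition (M), which requires infinite depth.

We have not decided the boundary case $I=1/(1+\alpha)$ for $\alpha>0$, nor found the largest admissible step sizes. The self-adaptive steps of [1], and the Halpern anchoring [7] that gives strong convergence there, are not treated here.

## References

[1] H.A. Abass, A. Adamu, A new parallel inertial splitting algorithm for inclusion and fixed point problems in Banach spaces, Bangmod Int. J. Math. Comput. Sci. 11 (2025) 421–449.

[2] A. Alacaoglu, A. Böhm, Y. Malitsky, Beyond the golden ratio for variational inequality algorithms, J. Mach. Learn. Res. 24 (2023).

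[3] V. Barbu, T. Precupanu, Convexity and Optimization in Banach Spaces, Springer, 2012.

[4] H.H. Bauschke, J. Bolte, M. Teboulle, A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications, Math. Oper. Res. 42 (2017) 330–348.

[5] G. Gidel *et al.*, Negative momentum for improved game dynamics, Proc. AISTATS, 2019.

[6] B. Goujaud, A. Taylor, A. Dieuleveut, Provable non-accelerations of the heavy-ball method, arXiv:2307.11291.

[7] B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967) 957–961.

[8] T. Kaluza, Über die Koeffizienten reziproker Potenzreihen, Math. Z. 28 (1928) 161–170.

[9] A. Kharitenko, C.W. Scherer, On the exactness of a stability test for discrete-time Lur'e systems with slope-restricted nonlinearities, IEEE Trans. Automat. Control 69 (2024).

[10] L. Lessard, B. Recht, A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, SIAM J. Optim. 26 (2016) 57–95.

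[11] P.L. Lions, B. Mercier, Splitting algorithms for the sum of two nonlinear operators, SIAM J. Numer. Anal. 16 (1979) 964–979.

[12] Y. Malitsky, Golden ratio algorithms for variational inequalities, Math. Program. 184 (2020) 383–410.

[13] Y. Malitsky, M.K. Tam, A forward-backward splitting method for monotone inclusions without cocoercivity, SIAM J. Optim. 30 (2020) 1451–1472.

[14] T. Pethick, W. Xie, V. Cevher, Stable nonconvex-nonconcave training via linear interpolation, Proc. NeurIPS, 2023; arXiv:2310.13459.

[15] Y. Shehu, Convergence results of forward-backward algorithms for sum of monotone operators in Banach spaces, Results Math. 74 (2019), Article 138.

[16] H. Shugart, S. Wang, J.M. Altschuler, Negative momentum for convex-concave optimization, arXiv:2604.17145.

[17] S. Soe, M.K. Tam, V. Vetrivel, GRAAL for variational inequalities revisited: sharp parameter range and adaptive step sizes, arXiv:2610.34975.

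[18] P. Sunthrayuth, N. Pholasa, P. Cholamjiak, Mann-type algorithms for solving the monotone inclusion problem and the fixed point problem in reflexive Banach spaces, Ric. Mat. 72 (2023) 63–90.

[19] M.K. Tam, D.J. Uteda, Bregman golden ratio algorithms for variational inequalities, J. Optim. Theory Appl. 199 (2023); arXiv:2208.05102.

[20] A.B. Taylor, J.M. Hendrickx, F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, Math. Program. 161 (2017) 307–345.

[21] P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, SIAM J. Control Optim. 38 (2000) 431–446.

[22] G. Zames, P.L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, SIAM J. Control 6 (1968) 89–108.
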